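\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A.\arabic{lema}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EG}{\mathrm{E}_{\mathcal G}}
\newcommand{\EGG}{\mathrm{E}_{\mathcal{GG}}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\xrightarrow{\mathcal D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\newenvironment{pf}{\par\noindent{\bf (Proof)}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{Limit Laws of the Conditional Misclassification Error for the Euclidean Distance Discriminant Rule in Non-Normal High-Dimensional Data}
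\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional misclassification error of the Euclidean distance discriminant rule (EDDR) is studied for high-dimensional populations which need be neither normal nor generated by independent components. The covariance matrices may differ, and the dimension may be arbitrarily large relative to the sample sizes. Assuming moments of some order above four, together with weak non-degeneracy and non-lattice conditions, we show that the error equals an explicit quadratic statistic up to a negligible remainder. This determines its limit distribution and gives a necessary and sufficient condition for asymptotic normality. The result covers log-concave and multivariate $t$ populations, as well as linear models with independent, possibly discrete, components. It extends the normal-theory theorem of Watanabe, Hyodo, Seo and Pavlenko, and identifies an eigenvalue condition which that theorem needs. An example shows that the non-lattice condition cannot be omitted.
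\end{abstract}

\section{Introduction}

We consider the assignment of a $p$-dimensional observation $\boldsymbol x$ to one of two populations $\Pi_1,\Pi_2$ with means $\mu_g$ and non-singular covariance matrices $\Sigma_g$, $g=1,2$. Independent random samples $\{\boldsymbol x_{gj}\}_{j=1}^{N_g}$ are available, with sample means $\bar{\boldsymbol x}_g$ and unbiased sample covariance matrices $S_g$. Put $n=\min(N_1,N_2)$. Limits are taken as $n\to\infty$, and all other quantities may depend on $n$. In the bias-corrected form of Chan and Hall (2009) and Aoshima and Yata (2014), the EDDR assigns $\boldsymbol x$ to $\Pi_1$ when
\begin{equation}\label{T}
T(\boldsymbol x)=\|\boldsymbol x-\bar{\boldsymbol x}_2\|^2-\|\boldsymbol x-\bar{\boldsymbol x}_1\|^2+\frac{\tr S_1}{N_1}-\frac{\tr S_2}{N_2}
\end{equation}
exceeds a cut-off point $2c$. Its conditional and expected misclassification errors are
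\[
ce(2|1)=\Pr(T(\boldsymbol x)\le 2c\mid \boldsymbol x\in\Pi_1,\ \text{training data}),\qquad e(2|1)=\E[ce(2|1)].
\]
A confidence statement about the error of the fitted rule requires the distribution of $ce(2|1)$.

For Fisher's rule in fixed dimension, this distribution was studied by McLachlan (1974). The work closest to ours is Watanabe et al.\ (2014). Their Theorem 3.1 states that $ce(2|1)$ and its logit are asymptotically normal for the EDDR. It assumes normal populations, a common covariance matrix subject to trace conditions, and $p$, $N_1$, $N_2$ of the same order. Wang et al.\ (2021) later obtained a related central limit theorem for Fisher's rule, again under normality, with $p$ below the total sample size.

For non-normal populations, Aoshima and Yata (2014, 2019) and Ahmad and Pavlenko (2018) proved asymptotic normality of distance-based discriminant functions, and Yamada et al.\ (2015) estimated the error consistently. Mai and Liao (2024) and Yaakoubi et al.\ (2026) described how the limiting performance of linear rules can depart from normal theory. These results give the limiting value of the error, but not its fluctuation around that value.

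We determine the law of this fluctuation without a structural model for the populations. The main result is Theorem \ref{main}, and the following is a simple case of it. Suppose that $N_1\asymp N_2$, that the eigenvalues of $\Sigma_1,\Sigma_2$ stay away from $0$ and $\infty$, that $n=O(p)$, and that $|c|+\|\mu_1-\mu_2\|^2=O(\sqrt{p/n})$. Suppose also that the standardized populations have low-dimensional projections with uniformly bounded densities and uniformly bounded moments of some order $q>4$. Then $ce(2|1)$ is asymptotically normal, with explicit mean and variance. For more general spectra, chi-square components can enter the limit, and we characterize when they do.

The difficulty is that $ce(2|1)$ has no closed form outside normality. A normal approximation in $\boldsymbol x$ may fail altogether. When it holds, its error is typically of order $p^{-1/2}$, which for $p\asymp n$ is as large as the fluctuation under study. We therefore fix the new observation and use the training sample for smoothing. The remainder is controlled through two independent new observations. This device goes back to Hoeffding (1952) and is familiar in the theory of random projections; see Diaconis and Freedman (1984), D\"umbgen and Zerial (2011) and, for expansions in powers of an inner product, Bobkov et al.\ (2023). Our treatment of high frequencies follows the idea of the local limit theorem of Stone (1965). The last step is a Lindeberg replacement for quadratic statistics, as used by Wang and Xu (2022).

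Section 2 derives the expansion of both errors, and Section 3 gives the limit distribution. Section 4 verifies the assumptions for concrete populations and presents two counterexamples. Section 5 concludes. The analytic lemmas are proved in the Appendix.

\section{Expansion of the misclassification errors}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The standard normal distribution function and density are $\Phi$ and $\phi$. Constants $C$ depend only on the constants in the assumptions. Put
\[
\delta=\mu_1-\mu_2,\quad y_{gj}=\boldsymbol x_{gj}-\mu_g,\quad \zeta=\bar y_1-\bar y_2,\quad A_g=\Sigma_g/N_g,\quad A=A_1+A_2 .
\]
We also write $\zeta=\sum_jw_j$, where the $w_j$ run through the vectors $y_{1k}/N_1$ and $-y_{2k}/N_2$. Let $y,y^*$ be independent copies of $y_{11}$, independent of the training data. Since
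\[
\|\bar y_g\|^2-\frac{\tr S_g}{N_g}=\frac1{N_g(N_g-1)}\sum_{j\ne k}y_{gj}'y_{gk}=:U_g,
\]
expanding (\ref{T}) gives
\begin{equation}\label{rep}
ce(2|1)=F(t+W),\qquad F(x)=\Pr\{(\delta+\zeta)'y\le x\mid\zeta\},
\end{equation}
where $t=c-\|\delta\|^2/2$ and $W=\delta'\bar y_2+(U_1-U_2)/2$. The variable $W$ is centred, with variance
\[
\sigma^2=\delta'A_2\delta+\sum_{g}\frac{\tr\Sigma_g^2}{2N_g(N_g-1)} .
\]
Further, let
\[
s_y^2=y'Ay,\quad s^2=\tr\Sigma_1A,\quad M=\frac{A^{1/2}\Sigma_1A^{1/2}}{s^2},\quad r=\frac1{\tr M^2},\quad \eta=\frac1r+\frac{\sigma^2}{s^2}.
\]
Then $\tr M=1$ and $\|M\|\le r^{-1/2}$. The number $r$ is an effective dimension: it equals $(\tr\Sigma^2)^2/\tr\Sigma^4$ when $\Sigma_1=\Sigma_2=\Sigma$. Let $\varphi$ be the characteristic function of $\zeta$. For fixed $q\in(4,5]$ and $K<\infty$ we assume the following.
\begin{itemize}
\item[(C1):] $\E|a'y_{g1}|^q\le K(a'\Sigma_ga)^{q/2}$ for all $a\in\mathbb R^p$ and $g=1,2$.
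\item[(C2):] $\eta\to0$.
\item[(C3):] There is a Borel set $\mathcal G\subset\mathbb R^p\setminus\{0\}$ such that $\Pr(y\notin\mathcal G)=O(\eta^{3/4})$ and $\E[(s/s_y)^{12}1_{\mathcal G}(y)]=O(1)$.
\item[(C4):] For every fixed $\Lambda>1$,
\[
\sup_{\theta\in\mathbb R^2,\ 1/\Lambda\le\|\theta\|\le\Lambda}\big|\varphi\big(\sqrt n\,(\theta_1y+\theta_2y^*)/s\big)\big|\xrightarrow{P}0 .
\]
\end{itemize}
Condition (C3) limits the mass of $\Pi_1$ near its mean, and (C4) is a non-lattice condition on inner products. Lemma \ref{classes} shows that both follow from (C2) for wide classes of populations.

Let $\EG$ denote integration over $y\in\mathcal G$, and $\EGG$ integration over $(y,y^*)\in\mathcal G^2$, with the training data held fixed. Set
\[
v=y/s_y,\qquad u=(t-\delta'y)/s_y,\qquad X=\zeta'v,
\]
and define $v^*,u^*,X^*$ in the same way from $y^*$. Given $(y,y^*)$, the variables $X,X^*$ have unit variances and correlation $\rho=v'Av^*$. Denote their conditional joint cumulants by $\kappa_{kl}$. Since $\E[(w_j'v)^2\mid y]\le1/n$, (C1) gives
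\begin{equation}\label{cum}
|\kappa_{kl}|\le Cn^{1-(k+l)/2},\qquad k+l=3,4 .
\end{equation}
The expansion has the non-random coefficients
\begin{gather*}
e_0=\EG\Big[\Phi(u)-\frac{\kappa_{30}}6(u^2-1)\phi(u)\Big],\\
f=\EG[\phi(u)/s_y],\qquad b=\EG[\phi(u)v],\qquad B=\EG[u\phi(u)vv'],
\end{gather*}
and the centred random term
\begin{equation}\label{L}
L=fW+Q,\qquad Q=-b'\zeta-\tfrac12(\zeta'B\zeta-\tr AB).
\end{equation}
Equivalently, $Q=-\EG[\phi(u)X+\frac12u\phi(u)(X^2-1)]$. We write $e_0(t)$ and $Q(t)$ when $t$ is varied.

\begin{lem}\label{mom}
Under {\rm(C1)} and {\rm(C3)}:
\begin{itemize}
\item[\rm(i)] $\EGG|\rho|^3\le Cr^{-3/2}$ and $\EGG[\kappa_{21}^2]\le Cr^{-1/2}/n$;
\item[\rm(ii)] if $\psi=\psi(y)$ satisfies $\EG|\psi|^3\le1$, then
\[
\|\EG[\psi X]\|_2+\|\EG[\psi(X^2-1)]\|_2\le C(r^{-1/4}+n^{-1/2}).
\]
\end{itemize}
\end{lem}
\begin{pf}
H\"older's inequality with $\frac13=\frac14+\frac1{12}$ gives, for every $a\in\mathbb R^p$,
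\begin{equation}\label{key}
(\EG|a'A^{1/2}v|^3)^{1/3}\le C(a'Ma)^{1/2}.
\end{equation}
Let $(\lambda_i,\gamma_i)$ be the eigenpairs of $M$. Apply (\ref{key}) in $y^*$ with $a=A^{1/2}v$, then Minkowski's inequality, and then (\ref{key}) with $a=\gamma_i$. This yields
\[
\EGG|\rho|^3\le C\,\EG\Big[\Big\{\sum_i\lambda_i(\gamma_i'A^{1/2}v)^2\Big\}^{3/2}\Big]\le C\Big(\sum_i\lambda_i^2\Big)^{3/2}.
\]
For fixed $v$, the linear form $h\mapsto\sum_j\E[(w_j'v)^2w_j'h]$ is bounded by $Cn^{-1/2}\|A^{1/2}h\|$, by the Cauchy--Schwarz inequality and (C1). Hence $\kappa_{21}=a'A^{1/2}v^*$ with $a=a(y)$ and $\|a\|\le Cn^{-1/2}$. Now (\ref{key}) completes (i).

For (ii), we have $\|\EG[\psi X]\|_2=\sup_{\|a\|=1}\EG[\psi\,a'A^{1/2}v]\le C\|M\|^{1/2}$. Also, by (i) and (\ref{cum}),
\[
\|\EG[\psi(X^2-1)]\|_2^2=\EGG[\psi(y)\psi(y^*)(2\rho^2+\kappa_{22})]\le C(r^{-1}+n^{-1}).
\]
\end{pf}

The central step is an expansion of the random distribution function $F$ at a non-random point.

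\begin{lem}\label{point}
Under {\rm(C1)--(C4)},
\[
\sup_{t\in\mathbb R}\|F(t)-e_0(t)-Q(t)\|_2\le C\eta^{3/4}+o(n^{-1/2}).
\]
\end{lem}
\begin{pf}
All bounds below are uniform in $t$. By (C3), $F(t)=\EG[1\{X\le u\}]+O(\eta^{3/4})$. The decomposition of the indicator in Lemma \ref{smooth} therefore gives
\[
F(t)=\EG[\Phi(u)]+Q(t)+\EG[\Psi_u(X)]+\EG[D(\nu(X-u))]
\]
up to a term of $L^2$ norm $O(\eta^{3/4}+n^{-1})$. Given $(y,y^*)$ with $|\rho|\le1/2$, the pair $(X,X^*)=\sum_j(w_j'v,w_j'v^*)$ satisfies the conditions (\ref{setting}) of the Appendix. For pairs with $|\rho|>1/2$ we bound the product moments below by a constant, which is at most $C|\rho|^3$.

By Lemma \ref{smooth}(i), $\EG[\Psi_u(X)]$ has mean $e_0(t)-\EG[\Phi(u)]+O(n^{-1})$. By Fubini's theorem and Lemma \ref{smooth}(ii), its variance is
\[
\EGG\big[\Cov(\Psi_u(X),\Psi_{u^*}(X^*)\mid y,y^*)\big]\le C\,\EGG\Big[|\rho|^3+\frac{|\rho|}n+|\kappa_{21}\kappa_{12}|\Big]+o(n^{-1}).
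\]
Since $r\to\infty$, Lemma \ref{mom}(i) bounds this by $Cr^{-3/2}+o(n^{-1})$.

For the last term, fix $\Lambda>1$ and write $D(\nu\,\cdot)=D_1+D_2$ as in Lemma \ref{rough}. Applying Fubini's theorem to each part, we obtain
\[
\|\EG[D(\nu(X-u))]\|_2^2\le Cr^{-3/2}+\frac Cn\big(\Lambda^{-2}+\Lambda^2\EGG[\eps_\Lambda^{1/2}]\big).
\]
Here $\eps_\Lambda\le1$ is the supremum of $|\varphi(\theta_1v+\theta_2v^*)|$ over $\nu/2\le\max_i|\theta_i|\le\Lambda\nu$, and $\nu\asymp\sqrt n$. Both $s_y/s$ and $s/s_y$ are bounded in probability, so (C4) gives $\EGG[\eps_\Lambda^{1/2}]\to0$. Letting $n\to\infty$ and then $\Lambda\to\infty$ finishes the proof.
\end{pf}

It remains to insert the shift $W$, which depends on the same data as $F$.

\begin{thm}\label{exp}
Assume {\rm(C1)--(C4)}, and let $\eps=\eps_n>0$ satisfy $n^{-1/2}+f\sigma=O(\eps)$ and $\eta^{3/4}=o(\eps)$. Then
\[
\E|ce(2|1)-e_0-L|=o(\eps),\qquad e(2|1)=e_0+o(\eps).
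\]
If $c$ is replaced by a function $\hat c$ of the training data with $\hat c-c=O_P(\sigma)$, then the conditional error equals $e_0+L+f(\hat c-c)+o_P(\eps)$.
\end{thm}
\begin{pf}
Replacing $t$ by $t+\sigma x$ changes $u$ by $\sigma x/s_y$, which is at most $\eta^{1/2}|x|s/s_y$ in absolute value. The functions $\phi(u)$, $u\phi(u)$ and $(u^2-1)\phi(u)$ are Lipschitz. Hence Lemma \ref{mom}(ii), (\ref{cum}) and (C3) give
\begin{align*}
\|Q(t+\sigma x)-Q(t)\|_2&\le C|x|\eta^{1/2}(r^{-1/4}+n^{-1/2}),\\
|e_0(t+\sigma x)-e_0-f\sigma x|&\le C(x^2\eta+|x|\eta^{1/2}n^{-1/2}).
\end{align*}
Put $R(x)=F(t+\sigma x)-e_0(t+\sigma x)-Q(t)$. By these bounds and Lemma \ref{point}, there is $\beta=o(\eps)$ such that, for all $x$,
\[
\|R(x)\|_2\le\beta(1+|x|),\qquad |e_0(t+\sigma x)-e_0-f\sigma x|\le\beta(1+x^2).
\]
Fix $h\in(0,1)$. Since $F$ is non-decreasing, for $x\in[kh,kh+h)$, $k\in\mathbb Z$, we have
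\begin{equation}\label{grid}
|F(t+\sigma x)-e_0-f\sigma x-Q|\le f\sigma h+C\beta(1+x^2)+|R(kh)|+|R(kh+h)|.
\end{equation}
Take $x=W/\sigma$, and let $\pi_k$ be the probability that it lies in the $k$th interval. By the Cauchy--Schwarz inequality,
\[
\E|ce(2|1)-e_0-L|\le f\sigma h+C\beta+C\beta\sum_k(1+|k|)\pi_k^{1/2}.
\]
The sum is at most $C\{\sum_k(1+|k|)^4\pi_k\}^{1/2}\le Ch^{-2}$, because $\|W\|_4\le C\sigma$ by Lemma \ref{reg}. Divide by $\eps$, let $n\to\infty$, and then let $h\to0$. This proves the first assertion, and the second follows from $\E[L]=0$.

For a random cut-off, use (\ref{grid}) with $x=(W+\hat c-c)/\sigma=O_P(1)$. Outside an event of arbitrarily small probability, only a bounded number of indices $k$ can occur, and the same limits give the claim.
\end{pf}

\begin{remark}\label{pooled}\rm
Watanabe et al.\ (2014) assume $\Sigma_1=\Sigma_2=\Sigma$ and use the pooled covariance matrix in (\ref{T}). This changes $T$ by at most $|\tr S_1-\tr S_2|/n$. We have
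\[
\Var(\tr S_g)=\frac{\Var(\|y_{g1}\|^2)}{N_g}+\frac{2\tr\Sigma^2}{N_g(N_g-1)} .
\]
So the change is $o_P(\sigma)$ whenever $\Var(\|y_{g1}\|^2)=o(n\tr\Sigma^2)$, and in particular under normality. The limit laws below then hold for their version as well.
\end{remark}

\section{Limit distribution of the conditional misclassification error}

We first split $L$ into orthogonal parts. Put
\begin{gather*}
b_1=-b,\qquad b_2=b+f\delta,\qquad B_g=(-1)^{g-1}\frac{N_g}{N_g-1}fI_p-B,\\
\ell_g(y)=\frac{b_g'y}{N_g}-\frac{y'By-\tr B\Sigma_g}{2N_g^2}.
\end{gather*}
Then (\ref{L}) becomes
\begin{equation}\label{hoef}
L=\sum_{g,j}\ell_g(y_{gj})+\sum_g\frac1{2N_g^2}\sum_{j\ne k}y_{gj}'B_gy_{gk}+\bar y_1'B\bar y_2,
\end{equation}
whose variance is
\begin{equation}\label{tau}
\tau^2=\sum_gN_g\E[\ell_g(y_{g1})^2]+\sum_g\frac{N_g-1}{2N_g}\tr\{(A_gB_g)^2\}+\tr(A_1BA_2B).
\end{equation}
To use Theorem \ref{exp} with $\eps=\tau$, we assume that this variance does not degenerate.
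\begin{itemize}
\item[(C5):] $n^{-1/2}+f\sigma=O(\tau)$ and $\eta^{3/4}=o(\tau)$.
\end{itemize}
Corollary \ref{simple} gives trace conditions which imply (C5). Define
\[
\Omega=\begin{pmatrix}A_1^{1/2}B_1A_1^{1/2}&A_1^{1/2}BA_2^{1/2}\\ A_2^{1/2}BA_1^{1/2}&A_2^{1/2}B_2A_2^{1/2}\end{pmatrix},\qquad
L^\circ=Z_0+\tfrac12(Z'\Omega Z-\tr\Omega).
\]
Here $Z=(Z_1',Z_2')'\sim\Nc_{2p}(0,I)$, and $(Z_0,Z_1,Z_2)$ is centred normal with the covariance matrix of $(\sum_{g,j}\ell_g(y_{gj}),A_1^{-1/2}\bar y_1,A_2^{-1/2}\bar y_2)$.

\begin{lem}\label{lind}
Assume {\rm(C1)}, {\rm(C3)} and $n^{-1/2}=O(\tau)$. Then $\Var(L^\circ)/\tau^2\to1$, and $\E[\psi(L/\tau)]-\E[\psi(L^\circ/\tau)]\to0$ for every bounded $\psi$ with three bounded derivatives.
\end{lem}
\begin{pf}
Let $\alpha_j=\E\,\EG[(w_j'v)^2]$, so that $\alpha_j\le1/n$ and $\sum_j\alpha_j\le1$. Since $|w_j'Bw_j|\le\EG[(w_j'v)^2]$, Minkowski's inequality and (C1) give
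\begin{equation}\label{diag}
\sum_j\|w_j'Bw_j\|_{q/2}^2\le C\sum_j\alpha_j^2\le C/n\le C\tau^2 .
\end{equation}
No other property of $f$, $b$ or $B$ is used below.

Regard (\ref{hoef}) as a function of the independent vectors $(\ell_g(y_{gj}),y_{gj})$. It is affine in each of them. Replace them one at a time by normal vectors with the same first two moments. At step $(g,j)$, the part which depends on the current vector is $\ell_g(y_{gj})+y_{gj}'h_{gj}$, where $h_{gj}$ is linear in the other vectors. Put
\[
d_g^2=\|\ell_g(y_{gj})\|_2^2+\|y_{gj}'h_{gj}\|_2^2+\|N_g^{-2}y_{gj}'By_{gj}\|_{q/2}^2 .
\]
This number depends neither on $j$ nor on the earlier replacements. By (\ref{tau}) and (\ref{diag}), $\sum_gN_gd_g^2\le C\tau^2$.

The triangle inequality gives $\|b_g'y_{gj}/N_g\|_2\le Cd_g$. Hence, by (C1) and Lemma \ref{reg}, the current part has $L^{q/2}$ norm at most $Cd_g$, both before and after the replacement. In a Taylor expansion of $\psi$, the terms of order at most two have equal expectations, and the remainder at increment $x$ is at most $C|x|^{q/2}$. The total error is therefore at most
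\[
C\sum_gN_g(d_g/\tau)^{q/2}\le Cn^{1-q/4}\to0 .
\]
After all replacements, the statistic still has variance $\tau^2$. It differs from a version of $L^\circ$ by the centred diagonal sum $\sum_{g,j}(y_{gj}'B_gy_{gj}-\tr B_g\Sigma_g)/(2N_g^2)$, now with normal $y_{gj}$. This sum has variance $\sum_g\tr\{(A_gB_g)^2\}/(2N_g)\le\tau^2/(n-1)$, and both assertions follow.
\end{pf}

We can now state the main result.

\begin{thm}\label{main}
Under {\rm(C1)--(C5)} the following hold.
\begin{itemize}
\item[\rm(i)] We have $e(2|1)=e_0+o(\tau)$ and
\[
\sup_{x\in\mathbb R}\left|\Pr\Big(\frac{ce(2|1)-e_0}{\tau}\le x\Big)-\Pr\Big(\frac{L^\circ}{\tau}\le x\Big)\right|\to0 .
\]
\item[\rm(ii)] $\{ce(2|1)-e_0\}/\tau\tod\Nc(0,1)$ if and only if $\|\Omega\|/\tau\to0$. If this condition fails, no other non-random centring and scaling gives the limit $\Nc(0,1)$.
\item[\rm(iii)] If $0<e_0<1$ and $\tau=o(e_0(1-e_0))$, then in {\rm(i)} and {\rm(ii)} the standardized error may be replaced by $e_0(1-e_0)\{\logit ce(2|1)-\logit e_0\}/\tau$.
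\end{itemize}
\end{thm}
\begin{pf}
We use two facts about a non-zero polynomial $P$ of degree at most two in normal variables. They are the hypercontractive bound $\|P\|_k\le(k-1)\|P\|_2$ for $k\ge2$, and the inequality $\Pr(|P|\le h\|P\|_2)\le C\sqrt h$ of Carbery and Wright (2001). Consequently every subsequence has a further subsequence along which $L^\circ/\tau$ converges, with all moments, to a continuous law of variance one. By Lemma \ref{lind} and Theorem \ref{exp}, the standardized error has the same limit. P\'olya's theorem gives (i).

Let $\lambda_i$ now denote the eigenvalues of $\Omega$. There are independent standard normal variables $\xi_i$ and numbers $\omega_i$ such that
\[
L^\circ=\omega_0\xi_0+\sum_{i\ge1}\Big\{\omega_i\xi_i+\frac{\lambda_i}2(\xi_i^2-1)\Big\}.
\]
For $k\ge3$, the $k$th cumulant of $L^\circ$ is $\frac12\sum_{i\ge1}\{(k-1)!\,\lambda_i^k+k!\,\omega_i^2\lambda_i^{k-2}\}$. This is $O(\|\Omega\|^{k-2}\tau^2)$, which proves sufficiency in (ii).

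The fourth cumulant is at least $3\|\Omega\|^4$. So if $\|\Omega\|/\tau\not\to0$, some subsequential limit has variance one and a positive fourth cumulant. It is not normal, and the convergence of types theorem excludes every other normalization. Part (iii) follows from the mean value theorem.
\end{pf}

For comparable populations, (C2) and (C5) can be replaced by the following conditions.
\begin{itemize}
\item[(D1):] $N_1\asymp N_2$, \ $K^{-1}\Sigma_1\le\Sigma_2\le K\Sigma_1$, \ and \ $t^2+\delta'\Sigma_1\delta=O(\tr\Sigma_1^2/n)$.
\item[(D2):] $\tr\Sigma_1^4/(\tr\Sigma_1^2)^2=o(n^{-2/3})$.
\end{itemize}
If the eigenvalues stay away from $0$ and $\infty$, (D2) only requires $p/n^{2/3}\to\infty$.

\begin{cor}\label{simple}
Conditions {\rm(D1)} and {\rm(D2)} imply {\rm(C2)}. If also {\rm(C1)}, {\rm(C3)} and {\rm(C4)} hold, then all parts of Theorem \ref{main} apply, and $ce(2|1)$ is asymptotically normal if and only if $\|A^{1/2}BA^{1/2}\|=o(\tau)$. A sufficient condition is
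\begin{equation}\label{spike}
\|\Sigma_1\|^2/\tr\Sigma_1^2=o(n^{-1/2}).
\end{equation}
\end{cor}
\begin{pf}
By (D1),
\[
s^2\asymp\frac{\tr\Sigma_1^2}n,\qquad \sigma\asymp\|A_1\|_F\asymp\frac s{\sqrt n},\qquad r\asymp\frac{(\tr\Sigma_1^2)^2}{\tr\Sigma_1^4},\qquad \|M\|\asymp\frac{\|\Sigma_1\|^2}{\tr\Sigma_1^2}.
\]
Thus (D2) gives $\eta^{3/4}=o(n^{-1/2})$. By Markov's inequality and (C3), with probability at least $1/2$ we have $y\in\mathcal G$, $C^{-1}\le s_y/s\le C$ and $|u|\le C$. Hence $f\asymp1/s$ and $f\sigma\asymp n^{-1/2}$, and $e_0$ stays away from $0$ and $1$. Lemma \ref{mom}(ii) then gives $\tau\to0$.

The matrix $B_1-B_2$ is a multiple of $I_p$ with factor at least $2f$, and $\|A_1^{1/2}A_2^{-1/2}\|\le C$. So (\ref{tau}) gives
\begin{equation}\label{lower}
2f\|A_1\|_F\le C\sum_g\|A_g^{1/2}B_gA_g^{1/2}\|_F\le C\tau,
\end{equation}
which proves (C5).

The part of $\Omega$ which contains $B$ is $-J_0'BJ_0$, where $J_0=(A_1^{1/2},-A_2^{1/2})$ and $J_0J_0'=A$. Its norm is $\|A^{1/2}BA^{1/2}\|$. The other part has norm at most $Cf\|A\|\le C(\|M\|/n)^{1/2}=o(\tau)$. Finally, $\|A^{1/2}BA^{1/2}\|\le C\|M\|$ by (\ref{key}).
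\end{pf}

\section{Special cases and counterexamples}

We consider two types of population.
\begin{itemize}
\item[(P1):] $y_{g1}=\Gamma_gz_g$, where $\Gamma_g$ is a non-random matrix and $z_g$ has independent components with mean $0$, variance $1$ and $q$th absolute moment at most $K$.
\item[(P2):] $y_{g1}$ satisfies (C1), and every orthogonal projection of $\Sigma_g^{-1/2}y_{g1}$ onto a subspace of dimension at most $13$ has a density bounded by $K$.
\end{itemize}
Type (P1) allows discrete data, while (P2) involves no independence. Type (P2) includes the multivariate $t$ laws with a fixed number, greater than four, of degrees of freedom. It also includes all log-concave laws. Indeed, their standardized projections are isotropic and log-concave, and in fixed dimension such laws have uniformly bounded densities and moments (Lov\'asz and Vempala, 2007).

Under (P1) we use the elementary bound
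\begin{equation}\label{quad}
\Var(z_g'Gz_g)\le C\|G\|_F^2\qquad\text{for symmetric }G .
\end{equation}

\begin{lem}\label{classes}
If each population is of type {\rm(P1)} or {\rm(P2)}, then {\rm(C2)} implies {\rm(C1)}, {\rm(C3)} and {\rm(C4)}, possibly with a larger $K$.
\end{lem}
\begin{pf}
Under (P1), condition (C1) follows from Lemma \ref{reg}. If $\Pi_1$ is of this type, (\ref{quad}) gives $\Var(s_y^2)\le Cs^4/r$. So (C3) holds with $\mathcal G=\{s_y\ge s/2\}$.

Suppose that $\Pi_1$ is of type (P2). Write $s_y^2/s^2=\sum_i\lambda_iz_i^2$, where the $\lambda_i$ are the eigenvalues of $M$ and the $z_i$ are orthonormal coordinates of $\Sigma_1^{-1/2}y$. We have $\sum_i\lambda_i=1$, and eventually $0\le\lambda_i\le1/13$. The extreme points of this polytope are the uniform distributions on sets $I$ of $13$ indices. By Jensen's inequality,
\[
\E[(s/s_y)^{12}]\le\max_{|I|=13}\E\Big[\Big(\frac1{13}\sum_{i\in I}z_i^2\Big)^{-6}\Big]\le C,
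\]
because $\|z\|^{-12}$ is locally integrable on $\mathbb R^{13}$. So (C3) holds with $\mathcal G=\mathbb R^p\setminus\{0\}$.

For (C4), put $h=\sqrt n(\theta_1y+\theta_2y^*)/s$ and $h_g=h/N_g$. Both $s_y/s$ and $s/s_y$ are bounded in probability, and $\E[(y'Ay^*)^2]=s^4/r$. Hence, outside an event of arbitrarily small probability, $h'Ah\asymp n$ and $h_g'\Sigma_gh_g=O(1)$, uniformly in $\theta$. Let $\varphi_g$ be the characteristic function of $y_{g1}$. It suffices to show, with the same proviso, that
\begin{equation}\label{nl}
1-|\varphi_g(h_g)|^2\ge c_1h_g'\Sigma_gh_g
\end{equation}
for some $c_1>0$ independent of $n$. Indeed, this gives $|\varphi(h)|^2\le\exp(-c_1h'Ah)\to0$.

If $\Pi_g$ is of type (P1), then
\[
\E\Big[\sum_k(\Gamma_g'y)_k^4\Big]\le C\|\Gamma_g'\Sigma_1\Gamma_g\|_F^2\le CN_g^2s^4/r .
\]
Thus $\max_k|(\Gamma_g'h_g)_k|=O_P(r^{-1/4})$, and (\ref{nl}) follows by expanding each factor of $\varphi_g$ at zero.

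If $\Pi_g$ is of type (P2), put $x^2=h_g'\Sigma_gh_g$. The left side of (\ref{nl}) is $\E[1-\cos xY]$, where $Y$ is centred, with variance $2$ and density at most $K$. Now $|Y|\le2$ with probability at least $1/2$, and $[-3,3]$ contains a bounded number of points of $(2\pi/x)\mathbb Z$. So, with probability at least $1/4$, the distance $d$ from $Y$ to this lattice exceeds a positive constant. Since $1-\cos xY\ge2x^2d^2/\pi^2$, (\ref{nl}) follows.
\end{pf}

Corollary \ref{simple} and Lemma \ref{classes} give the case described in the Introduction. To compare with normal theory, put
\begin{gather*}
V=(\delta+\zeta)'\Sigma_1(\delta+\zeta),\qquad V_0=\E[V]=\delta'\Sigma_1\delta+s^2,\qquad t_0=t/\sqrt{V_0},\\
f_0=\phi(t_0)/\sqrt{V_0},\qquad \beta_0=t_0\phi(t_0)/V_0,\qquad L_0=f_0W-\tfrac12\beta_0(V-V_0).
\end{gather*}
Thus $L_0$ has the form (\ref{L}), with $(f,b,B)$ replaced by $(f_0,\beta_0\Sigma_1\delta,\beta_0\Sigma_1)$. For normal populations its variance is
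\[
\tau_0^2=f_0^2\sigma^2+f_0\beta_0\{2\delta'A_2\Sigma_1\delta-\tr\Sigma_1(A_1^2-A_2^2)\}+\beta_0^2\big[\delta'\Sigma_1A\Sigma_1\delta+\tfrac12\tr\{(\Sigma_1A)^2\}\big].
\]
When $\Sigma_1=\Sigma_2$, the quantities $\Phi(t_0)$ and $\tau_0^2$ correspond to the mean and variance of Watanabe et al.\ (2014). For independent components, this variance remains valid but the mean needs a correction.

\begin{prop}\label{ic}
Let both populations be of type {\rm(P1)}, with the eigenvalues of $\Sigma_g$ in $[1/K,K]$. Suppose that $N_1\asymp N_2\asymp p$, that $|t|+\|\delta\|=O(1)$, and that $a=\Gamma_1'\delta$ satisfies $\sum_ka_k^4=o(n^{-1/2})$. Put $\kappa=\E[(\delta'y)^3+3(\delta'y)\,y'Ay]$. Then
\[
\frac1{\tau_0}\Big\{ce(2|1)-\Phi(t_0)+\frac{\kappa}{6V_0^{3/2}}(t_0^2-1)\phi(t_0)\Big\}\tod\Nc(0,1).
\]
\end{prop}
\begin{pf}
Corollary \ref{simple} gives asymptotic normality, so we only evaluate $e_0$ and $\tau$. Here $s\asymp1$, $\mathcal G=\{s_y\ge s/2\}$ and $\Pr(y\notin\mathcal G)=O(1/n)$. Write $y=\Gamma_1z$, $Y=a'z=\delta'y$ and $G=\Gamma_1'A\Gamma_1$. Then $\|G\|$ and $\|G\|_F^2$ are $O(1/n)$, and $\Delta=s_y^2-s^2=z'Gz-\tr G$ has variance $O(1/n)$.

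Let $\psi(x)=\Phi((t-x)/s)$ and $Y^\circ\sim\Nc(0,\|a\|^2)$. If $\psi_1$ is $\psi$ or any fixed derivative of it, Taylor expansion in one or two coordinates gives
\begin{align*}
\E[\psi_1(Y)z_k]&=a_k\E[\psi_1'(Y)]+O(a_k^2),\\
\E[\psi_1(Y)(z_k^2-1)]&=a_k\E[z_k^3]\,\E[\psi_1'(Y)]+O(a_k^2),\\
\E[\psi_1(Y)z_kz_l]&=a_ka_l\{\E[\psi_1''(Y)]+O(\max\nolimits_i|a_i|)\},\qquad k\ne l .
\end{align*}
Replacing the $z_k$ successively by normal variables, and using $(\sum|a_k|^3)^2\le C\sum a_k^4$, also gives
\[
\E[\psi_1(Y)]=\E[\psi_1(Y^\circ)]+\tfrac16\E[Y^3]\,\E[\psi_1'''(Y^\circ)]+O\big(\textstyle\sum_ka_k^4\big).
\]
Since $\E[\psi(Y^\circ+x)]=\Phi((t-x)/\sqrt{V_0})$, the means of $\psi,\psi',\psi'',\psi'''$ at $Y^\circ$ are $\Phi(t_0)$, $-f_0$, $-\beta_0$ and $-(t_0^2-1)\phi(t_0)V_0^{-3/2}$.

We have $\EG|\kappa_{30}|\le Cn^{-2}\sum_{g,k}\E|(\Gamma_g'y)_k|^3=O(1/n)$. Expanding in $s_y^2$ therefore gives $e_0=\E[\psi(Y)]+\frac12\E[\psi''(Y)\Delta]+O(1/n)$. By the displayed formulas,
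\[
\E[\psi''(Y)\Delta]=\E[Y\Delta]\,\E[\psi'''(Y)]+O\big(\|G\|+\|G\|_F\max\nolimits_i|a_i|\big),
\]
where $\E[Y\Delta]=O(n^{-1/2})$. Hence $e_0=\Phi(t_0)+\frac16\kappa\,\E[\psi'''(Y^\circ)]+o(n^{-1/2})$, which is the stated centring.

Next, $1_{\mathcal G}\phi(u)/s_y$ and $1_{\mathcal G}u\phi(u)/s_y^2$ differ from $-\psi'(Y)$ and $-\psi''(Y)$ by $O(n^{-1/2})$ in $L^2$. Also $\|\E[\xi y]\|+\|\E[\xi(yy'-\Sigma_1)]\|_F\le C\|\xi\|_2$ for any variable $\xi$, by duality and (\ref{quad}). It follows that
\[
f=f_0+o(1),\qquad \|b-\beta_0\Sigma_1\delta\|=o(1),\qquad \|B-\beta_0\Sigma_1\|_F=o(\sqrt n).
\]
The bound (\ref{quad}) applies also to the standardized components of the sample means, so $\|L-L_0\|_2=o(n^{-1/2})$. In the decomposition (\ref{hoef}) of $L_0$, higher moments affect the variance only through $\beta_0\sum_jw_j'\Sigma_1w_j$. This sum has variance $O(n^{-2})$, and hence $\tau/\tau_0\to1$.
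\end{pf}

For example, let $\Gamma_g=I_p$ and $\delta=p^{-1/2}(1,\dots,1)'$, and let all components have skewness $\gamma\ne0$. Then $\kappa=\gamma(1+3s^2)p^{-1/2}$, so the correction has the order of $\tau_0$ whenever $t_0^2$ stays away from $1$.

The next result covers the whole setting of Watanabe et al.\ (2014), including the spectra which violate (D2). For fixed $c$, its hypotheses follow from their assumptions (A1), (A2) and (B3).

\begin{prop}\label{normal}
Let both populations be normal with covariance matrix $\Sigma$. Suppose that $N_1\asymp N_2\asymp\tr\Sigma^2$, $t^2+\delta'\Sigma\delta=O(1)$ and $\|\Sigma\|^2=o(n)$. Then $ce(2|1)$ is asymptotically normal if and only if $|t|\,\|\Sigma\|^2/n=o(\tau_0)$. In that case $\{ce(2|1)-\Phi(t_0)\}/\tau_0\tod\Nc(0,1)$.
\end{prop}
\begin{pf}
By (\ref{rep}), $ce(2|1)=\Phi((t+W)/\sqrt V)$. Here $V_0\asymp1$ and $\Var(V)\le C\|\Sigma\|^2/n\to0$. Inequality (\ref{lower}), applied to $L_0$, gives $\sigma\asymp n^{-1/2}=O(\tau_0)$. Hence both $W$ and $t(V-V_0)$ are $O_P(\tau_0)$, and Taylor's formula gives $ce(2|1)=\Phi(t_0)+L_0+o_P(\tau_0)$.

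The bound (\ref{diag}) holds with $\beta_0\Sigma$ in place of $B$, since $\|w_j'\Sigma w_j\|_{q/2}\le C\tr\Sigma^2/n^2$. So the proofs of Lemma \ref{lind} and Theorem \ref{main} apply to $L_0$. The corresponding matrix $\Omega$ has norm $|\beta_0|\,\|A\Sigma\|+O(\|\Sigma\|/n)$. Finally, $|\beta_0|\asymp|t|$ and $\|\Sigma\|/n=o(\tau_0)$.
\end{pf}

\begin{remark}\rm
Take $N_1=N_2=p$, $\Sigma=\mathrm{diag}(p^{1/4},1,\dots,1)$, $\delta=(0,1,0,\dots,0)'$ and $c=0$. Then $\tau_0\asymp|t|\,\|\Sigma\|^2/n\asymp n^{-1/2}$, so the error is not asymptotically normal. Thus $o$ cannot be replaced by $O$ in (\ref{spike}).

In this example $\delta'\Sigma^i\delta=1$ for all $i$, $\tr\Sigma^i/p\to1$ for $i=1,2$, and $\tr\Sigma^i/p=o(n)$ for $i\le6$. Hence (A1), (A2) and (B3) of Watanabe et al.\ (2014) hold, and their Theorem 3.1 needs the additional condition of Proposition \ref{normal}. That condition does follow from their stronger assumption (B$'$3), which bounds $\tr\Sigma^8/p$.
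\end{remark}

Lastly, we show that (C4) cannot be dropped. Independent symmetric signs are of type (P1). The following population has the same mixed moments up to order seven, but the limit theorem fails for it.

\begin{prop}
Along $p=N_1=N_2=4^m$, $m\to\infty$, there are populations with $\Sigma_1=\Sigma_2=I_p$ and cut-off points which satisfy {\rm(C1)--(C3)}, {\rm(C5)}, {\rm(D1)}, {\rm(D2)} and {\rm(\ref{spike})}, but for which
\[
\liminf\Pr\{ce(2|1)=1/2\}\ge2\Phi(2^{-3/2})-1>0 .
\]
\end{prop}
\begin{pf}
Index the coordinates by $\mathbb F_2^{2m}$. In both populations let $y_{g1}=((-1)^{P(k)})_k$, where $P$ is a uniformly chosen Boolean polynomial of degree at most two. We use two properties of the second-order Reed--Muller code (MacWilliams and Sloane, 1977, Chapters 13 and 15). Its dual has minimum distance $8$, so any seven coordinates are independent symmetric signs. Also, every sum $\sum_k(-1)^{P(k)}$ is a multiple of $2^m=\sqrt p$.

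The first property gives $\Sigma_g=I_p$ and (C1), and (C3) holds because $s_y=s$. Take $\delta=p^{-1/2}(3/2,1,\dots,1)'$ and $t=0$. Then (D1), (D2) and (\ref{spike}) hold. The proof of Corollary \ref{simple} gives (C2), (C5) and $\|\Omega\|=o(\tau)$ without using (C4). Since $y$ is symmetric, $b=0$ and $B=0$, so $L=fW$. Lemma \ref{lind} and the cumulant computation for $L^\circ$ now give $W/\sigma\tod\Nc(0,1)$, where $\sigma^2\sim2/p$.

By the second property, all inner products $y_{gj}'y$ are multiples of $\sqrt p$, and so is the sum of the coordinates of $y$. Therefore $(\delta+\zeta)'y\in p^{-1/2}(\mathbb Z+\frac12)$. By symmetry, $F(x)=1/2$ for $|x|<\frac12p^{-1/2}$. Hence $ce(2|1)=1/2$ whenever $|W|<\frac12p^{-1/2}$, and the probability of this event tends to $2\Phi(2^{-3/2})-1$.
\end{pf}

\section{Conclusion}

Under (C1)--(C5), the conditional error of the EDDR is asymptotically distributed as a quadratic polynomial in normal variables. The limit is normal exactly when $\|\Omega\|=o(\tau)$. The result needs no normality, independent components, common covariance matrix or upper bound on $p/n$. It also shows two ways in which a normal-theory confidence bound for the error can fail when $p\asymp n$. Skewness can shift the centre by the order of the standard deviation, and a single eigenvalue of order $p^{1/4}$ can change the limit law.

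We have not obtained rates of convergence or estimators of $e_0$ and $\tau$ for general populations. Strongly spiked models, in which $r$ stays bounded, are excluded by (C2).

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Call a centred random vector $h$ \emph{regular} if $\|a'h\|_q\le C\|a'h\|_2$ for all $a$.

\begin{lema}[Moments of linear and bilinear forms]\label{reg}
Sums of linear images of independent regular vectors are regular, with a constant independent of the number of terms. If $y$ and $h$ are independent and regular, then $\|y'h\|_q\le C\|y'h\|_2$. Under {\rm(C1)}, $\|W\|_q\le C\sigma$.
\end{lema}
\begin{pf}
For martingale differences $d_j$, the inequalities of Burkholder (1973) and Minkowski give $\|\sum d_j\|_q^2\le C\sum\|d_j\|_q^2$. This proves the first claim. With $\Sigma=\Cov(y)$, conditioning on $h$ gives
\[
\|y'h\|_q^2\le C\|h'\Sigma h\|_{q/2}\le C\sum_i\|(\Sigma^{1/2}h)_i\|_q^2\le C\,\E[h'\Sigma h],
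\]
which is the second claim. For the third, treat the orthogonal variables $\delta'\bar y_2$, $U_1$ and $U_2$ separately. For $U_g$, use the martingale differences $y_{gj}'\sum_{k<j}y_{gk}$.
\end{pf}

In the remaining lemmas, $(X,X^*)'=\sum_j\xi_j$ is a finite sum of independent centred vectors in $\mathbb R^2$. Its components have unit variances and correlation $\rho$, and
\begin{equation}\label{setting}
|\rho|\le\tfrac12,\qquad \alpha_j:=\E\|\xi_j\|^2\le2/n,\qquad \E\|\xi_j\|^q\le C\alpha_j^{q/2}.
\end{equation}
Note that $\sum_j\alpha_j=2$, and that the cumulants satisfy (\ref{cum}). All bounds are uniform over such sums and over $u,u^*\in\mathbb R$.

Let $\chi=\prod_j\chi_j$ be the characteristic function of the sum, and let $\phi_\rho$ be the centred normal density with the same covariance matrix. Define $c_{kl}$ by
\[
P_m=\sum_{k+l=m}\frac{\kappa_{kl}}{k!\,l!}(i\theta_1)^k(i\theta_2)^l,\qquad
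1+P_3+P_4+\tfrac12P_3^2=\sum_{k,l}c_{kl}(i\theta_1)^k(i\theta_2)^l .
\]
Let $\tilde\chi$ be the Fourier transform of the Edgeworth density $\sum c_{kl}(-\partial_1)^k(-\partial_2)^l\phi_\rho$.

\begin{lema}[Bounds for the characteristic function]\label{cf}
There is a constant $c_0>0$ such that, with $\nu=c_0\sqrt n$ and $n$ large:
\begin{itemize}
\item[\rm(i)] the integral of $|\chi|^{1/2}$ over any translate of $[0,\nu]^2$ is at most $C$;
\item[\rm(ii)] on $[-\nu,\nu]^2$, the function $\chi-\tilde\chi$ and its derivatives of order at most four are $O(n^{1-q/2}(\log n)^C)$.
\end{itemize}
\end{lema}
\begin{pf}
Let $\tilde\xi_j$ be the difference of two independent copies of $\xi_j$, and put
\[
d(\theta)^2=\sum_j(1-|\chi_j(\theta)|^2)=\tfrac12\sum_j\E|1-e^{i\theta'\tilde\xi_j}|^2 .
\]
Then $|\chi|\le e^{-d^2/2}$, and $d$ is even and subadditive. For small $c_0$, the inequality $1-\cos x\ge x^2/2-x^4/24$ gives
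\[
d(\theta)^2\ge\|\theta\|^2/2-C\|\theta\|^4/n\ge\|\theta\|^2/4\qquad\text{on }[-\nu,\nu]^2 .
\]
Let $\theta_0$ minimize $d$ on the square in (i). On that square, $2d(\theta)\ge d(\theta-\theta_0)\ge\|\theta-\theta_0\|/2$. This proves (i).

The first derivatives of $\chi_j$ are bounded by $\|\theta\|\alpha_j$, and those of orders two to four by $C\alpha_j$. Omitting four summands lowers $d^2$ by at most $4$. By Leibniz's rule, the derivatives of $\chi$ up to order four are thus at most $C(1+\|\theta\|)^4e^{-\|\theta\|^2/8}$ on $[-\nu,\nu]^2$. The same bound holds for $\tilde\chi$. This proves (ii) for $\|\theta\|>\log n$.

On the unit ball, the characteristic function of $\xi_j/\sqrt{\alpha_j}$ is within $1/2$ of $1$. Its logarithm has fourth derivatives which are uniformly H\"older continuous of order $q-4$. Therefore, for $\|\theta\|\le\log n$,
\[
\log\chi(\theta)=-\tfrac12\Var(\theta_1X+\theta_2X^*)+P_3+P_4+R(\theta),
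\]
where $R$ and its derivatives up to order four are at most $C(\log n)^q\sum_j\alpha_j^{q/2}\le Cn^{1-q/2}(\log n)^q$. Now exponentiate. The other terms omitted from $\tilde\chi$, and their derivatives, are $O(n^{-3/2}(\log n)^C)$. As $q\le5$, (ii) follows.
\end{pf}

Fix a real even Schwartz function $\mathcal K$ whose Fourier transform $\widehat{\mathcal K}$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put
\[
J(x)=\int_x^\infty\mathcal K(w)\,dw,\qquad D(x)=1\{x\le0\}-J(x).
\]
The function $D$ is bounded, rapidly decreasing, and odd away from $0$.

\begin{lema}[The smooth part of the indicator]\label{smooth}
There are functions $\Psi_u$, depending only on $u$ and $\nu$, such that $|\Psi_u(x)|\le C(1+x^2)$ and
\[
1\{x\le u\}=\Phi(u)-\phi(u)x-\tfrac12u\phi(u)(x^2-1)+\Psi_u(x)+D(\nu(x-u))+O\Big(\frac{1+x^2}n\Big).
\]
Moreover:
\begin{itemize}
\item[\rm(i)] $\E[\Psi_u(X)]=-\frac16\kappa_{30}(u^2-1)\phi(u)+O(n^{-1})$;
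\item[\rm(ii)] $|\Cov(\Psi_u(X),\Psi_{u^*}(X^*))|\le C(|\rho|^3+|\rho|/n+|\kappa_{21}\kappa_{12}|)+o(n^{-1})$.
\end{itemize}
Part {\rm(i)} concerns $X$ alone, since $X^*$ may be taken to be an independent copy of it.
\end{lema}
\begin{pf}
Let $H_k$ be the Hermite polynomials for the weight $\phi$, and put
\[
m_k=\int J(\nu(x-u))H_k(x)\phi(x)\,dx,\qquad \Psi_u(x)=J(\nu(x-u))-\sum_{k=0}^2\frac{m_k}{k!}H_k(x).
\]
The corresponding integrals for $1\{x\le u\}$ are $\Phi(u)$ for $k=0$ and $-H_{k-1}(u)\phi(u)$ for $k\ge1$. For $k\le3$ they differ from $m_k$ by $O(\nu^{-2})$, since $\int D=0$ and $H_k\phi$ is Lipschitz. This proves the decomposition.

By Fourier inversion,
\[
J(\nu(x-u))=J(-\nu u)-\frac1{2\pi}\int\widehat{\mathcal K}(\theta/\nu)e^{-i\theta u}\,\frac{e^{i\theta x}-1}{i\theta}\,d\theta .
\]
For $|\theta|\le1$, write the last fraction as $\int_0^1xe^{i\lambda\theta x}d\lambda$. Thus $\Psi_u$ is a mixture of the functions $x^ke^{i\theta x}$, $k\le2$, $|\theta|\le\nu$, with total absolute weight $O(\log n)$. Since $q>4$, Lemma \ref{cf}(ii) gives
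\begin{equation}\label{edge}
\E[\Psi_u(X)\Psi_{u^*}(X^*)]=\sum_{k,l}c_{kl}I_{kl}(\rho)+o(n^{-1}),
\end{equation}
where $I_{kl}(\rho)=\iint\Psi_u(x_1)\Psi_{u^*}(x_2)(-\partial_1)^k(-\partial_2)^l\phi_\rho\,dx_1dx_2$. The same argument, with $1$ in place of $\Psi_{u^*}$, gives $\E[\Psi_u(X)]=\kappa_{30}m_3/6+O(n^{-1})$. This proves (i).

For $|\rho|\le1/2$, each $I_{kl}$ is bounded. Also $I_{kl}'=I_{k+1,l+1}$, because $\partial_\rho\phi_\rho=\partial_1\partial_2\phi_\rho$. By construction, $I_{kl}(0)=0$ if $\min(k,l)\le2$. Hence
\[
|I_{kl}(\rho)|\le C|\rho|^{3-\min(k,l)}\qquad\text{for }k+l\le6 .
\]
In (\ref{edge}), the term with $k=l=0$ is therefore $O(|\rho|^3)$. The terms of degree three are $O(n^{-1/2}\rho^2)$, and $n^{-1/2}\rho^2\le|\rho|^3+|\rho|/n$. The terms of degrees four and six are $O(|\rho|/n)$, except for
\[
c_{33}I_{33}(\rho)=\Big(\frac{\kappa_{30}\kappa_{03}}{36}+\frac{\kappa_{21}\kappa_{12}}4\Big)m_3m_3^*+O(|\rho|/n),
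\]
where $m_3^*$ corresponds to $u^*$. The product of the two means is $\kappa_{30}\kappa_{03}m_3m_3^*/36+O(n^{-3/2})$. Subtracting it proves (ii).
\end{pf}

\begin{lema}[The rough part of the indicator]\label{rough}
For $\Lambda>1$, put $D_1(x)=J(\Lambda\nu x)-J(\nu x)$ and $D_2(x)=D(\Lambda\nu x)$, so that $D(\nu x)=D_1(x)+D_2(x)$. Let $\eps_\Lambda$ be the supremum of $|\chi|$ on $\mathcal A=\{\theta:\nu/2\le\max_i|\theta_i|\le\Lambda\nu\}$. Then, with $C$ independent of $\Lambda$,
\[
|\E[D_k(X-u)D_k(X^*-u^*)]|\le\frac Cn\big(\Lambda^{-2}+\Lambda^2\eps_\Lambda^{1/2}\big),\qquad k=1,2 .
\]
\end{lema}
\begin{pf}
The set $\mathcal A$ is covered by $C\Lambda^2$ squares of side $\nu$. So Lemma \ref{cf}(i) gives $\int_{\mathcal A}|\chi|\le C\Lambda^2\eps_\Lambda^{1/2}$. The Fourier transform of $D_1$ is bounded by $C/\nu$ and is supported on $\nu/2\le|\theta|\le\Lambda\nu$. Fourier inversion proves the case $k=1$.

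Let $\omega$ be the convolution of $(1+x^2)^{-1}$ with $(1-\cos x)/x^2$. Then $|D|\le C\omega$, and the Fourier transform of $\omega$ is bounded and supported on $[-1,1]$. For $k=2$, the left side is therefore at most
\[
C\,\E[\omega(\Lambda\nu(X-u))\,\omega(\Lambda\nu(X^*-u^*))]\le\frac C{(\Lambda\nu)^2}\int_{[-\Lambda\nu,\Lambda\nu]^2}|\chi|\le\frac C{\Lambda^2n}\big(1+\Lambda^2\eps_\Lambda^{1/2}\big).
\]
\end{pf}

\end{document}
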